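# A sharp oracle lower bound for the summability estimates of the stochastic primal-dual algorithm with correction step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic primal-dual algorithm of Rosasco, Villa and Vũ solves composite monotone inclusions from noisy values of a cocoercive operator $B$. When the variances are summable, its iterates satisfy $\sum_n\|Bx_n-B\bar x\|^2<+\infty$ almost surely, where $\bar x$ is a solution. We ask whether another method can reach this conclusion with fewer samples. Methods may be adaptive and randomized, and each query returns a fresh unbiased sample of bounded variance. Given weights $w_N\ge0$, we prove that the squared errors after $N$ samples can be made summable against $(w_N)$, on every Hilbert space problem, if and only if
$$\sum_{N\ge1}\Big(\frac{w_1+\dots+w_N}{N}\Big)^2<+\infty .$$
If the series converges, suitably selected iterates of the algorithm with correction step succeed. If it diverges, every method fails with probability one on some fixed, infinite-dimensional, smooth convex problem with bounded noise. In particular, for nondecreasing batch sizes $m_n$, no method can dispense with the condition $\sum_n1/m_n<+\infty$. In finite dimension the condition is no longer necessary: given a bound on the norm of a solution, a cutting plane method succeeds with $m_n\sim n\log\log n$.

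## 1 Introduction

We study the number of samples needed to solve a monotone inclusion whose cocoercive part $B$ is observed through noise. Rosasco, Villa and Vũ [17] treat this problem with a stochastic version of the predictor-corrector method of [7, 15]. Besides weak convergence, they prove in [17, Theorem 3.2] that
$$\sum_n\|Bx_n-B\bar x\|^2<+\infty\quad\text{a.s.}\tag{1.1}$$
if the variances of the estimates of $Bx_n$ are summable. When the $n$th estimate averages $m_n$ samples, this assumption reads $\sum_n1/m_n<+\infty$. For saddle point problems and step-sizes $\gamma_n$, the proof of [17, Theorem 4.3] bounds the $\gamma_n$-weighted sum of the duality gaps under the assumption $\sum_n\gamma_n^2/m_n<+\infty$.

Both assumptions enter through a Fejér-type inequality, so one may suspect that a different method could avoid them. Indeed, the squared *residual* of a monotone inclusion can be reduced to order $1/N$, up to logarithms, with $N$ samples [8, 12]. The classical minimax lower bounds of order $N^{-1/2}$ for function values [1, 16] do not decide the question. They use a different problem for each $N$, and they do not separate $m_n\sim n\log n$ from $m_n\sim n\log^2n$.

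Two recent works are closer to our subject. Hinder and Jiang [11] study asymptotic rates on a fixed problem, and obtain the rate $o(N^{-1/2})$ for finite-dimensional stochastic convex minimization. Li, Chen and Wang [14] characterize, by a dyadic square-summability test, the time-uniform rates of one algorithm, stochastic gradient descent with deterministic step-sizes.

We determine exactly which weighted sums of errors an *arbitrary* method can keep finite on all Hilbert space problems. The admissible weights are the nonnegative elements of the Cesàro sequence space $\mathrm{ces}_2$, and the algorithm of [17] attains all of them. For nondecreasing batch sizes and nonincreasing step-sizes, the two assumptions above are therefore necessary for the corresponding summability properties, whatever the method. The proof builds one convex function, with one bounded and time-independent oracle, which is hard at all large time scales at once. We also prove that no such lower bound holds in a fixed finite dimension.

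Section 2 describes the oracle model. The characterization is proved in Section 3 and applied to duality gaps in Section 4. Section 5 treats the finite-dimensional case. Throughout, we consider the problem of [17].

**Problem 1.1.** Let $\mathcal H,\mathcal G$ be separable real Hilbert spaces and $V\subset\mathcal H$ a closed subspace. Let $B\colon\mathcal H\to\mathcal H$ be $\beta$-cocoercive with $\beta>0$, let $A\colon\mathcal G\to2^{\mathcal G}$ be maximally monotone, and let $L\colon\mathcal H\to\mathcal G$ be linear and bounded. Find $(\bar x,\bar v)$ such that
$$\bar x\in V,\qquad \bar v\in A(L\bar x),\qquad B\bar x+L^*\bar v\in V^\perp .\tag{1.2}$$
We assume that such a pair exists, and we call $\bar x$ a solution.

By monotonicity of $A$ and cocoercivity of $B$, the vector $\bar b=B\bar x$ is the same for all solutions.

## 2 Notation and preliminary results

We follow [5] for convex analysis and monotone operators. The resolvent of $M$ is $J_M$, the projector onto $V$ is $P_V$, and $\mathbb B(x,t)$ is the closed ball with center $x$ and radius $t\ge0$. We write $\hat x=x/\|x\|$, with $\hat0=0$.

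An *oracle* for $B$ is a measurable map $(z,\xi)\mapsto r(z,\xi)\in\mathcal H$, together with a law for $\xi$, such that
$$(\forall z\in\mathcal H)\qquad \mathsf E\,r(z,\xi)=Bz,\qquad \mathsf E\|r(z,\xi)-Bz\|^2\le\sigma^2 .$$
A *method* knows $\beta,\sigma,V,A,L$, and possibly a bound $D$ on the norm of a solution. It has a random seed. At time $N\ge1$ it queries a point $z_N\in\mathcal H$, receives $r(z_N,\xi_N)$, and outputs $a_N\in\mathcal H$. The $\xi_N$ are independent copies of $\xi$, independent of the seed. Queries and outputs are arbitrary measurable functions of the seed and of the answers received so far.

For lower bounds we use the loss
$$\ell(a)=\min\big\{\|Ba-\bar b\|^2,\ \|a-\bar b\|^2\big\}.$$
An output may thus be read as an approximate solution or as a direct estimate of $\bar b$, whichever is more favorable.

**Lemma 2.1** (standard facts).

1. (Hoeffding's inequality) If $u$ is uniform on $\{\pm d^{-1/2}\}^d$ and $\|x\|\le1$, then $\mathsf P(\langle u,x\rangle>1/2)\le e^{-d/8}$. If $l$ independent events each have probability at least $3/4$, then more than half of them occur with probability at least $1-e^{-l/8}$.
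2. (Majority rule [16]) From a finite list of points, select one that minimizes the radius of a closed ball centered at it and containing more than half of the list. If more than half of the list lies in $\mathbb B(x,t)$, the selected point lies in $\mathbb B(x,3t)$.
3. ([9]) A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.
4. ([2, Theorem 18.19]) If $X$ is Polish, $\Delta$ is compact metrizable and $f\colon X\times\Delta\to\mathbb R$ is continuous, then a maximizer of $f(x,\cdot)$ can be chosen as a Borel function of $x$.

For a nonnegative sequence $w=(w_N)_{N\ge1}$, set
$$W_N=w_1+\dots+w_N,\qquad S(w)=\sum_{N\ge1}(W_N/N)^2 .$$
The condition $S(w)<+\infty$ means that $w\in\mathrm{ces}_2$; see [6] for this space.

**Lemma 2.2.**

1. $S(w)\ge\sum_Nw_NW_N/N$.
2. If $0<S(w)<+\infty$, there is a positive, nonincreasing, square-summable sequence $(\lambda_n)_{n\ge0}$ such that $\sum_{n<N}\lambda_n\ge W_N$ for every $N$.
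3. Suppose that $S(w)=+\infty$. Let $\rho\in\,]0,1/4]$, $n_k=400^k$ and $\delta_k=\rho\,20^{-k}$. There is a sequence $(\varepsilon_k)_{k\ge1}$ such that
$$\delta_k\le\varepsilon_k,\quad \varepsilon_{k+1}^2\le\frac{\varepsilon_k^2}{9},\quad \sum_k\varepsilon_k^2\le\frac1{18},\quad \sum_k\frac{\varepsilon_k^4}{\delta_k^2}\le4\rho^2,\quad \sum_k\varepsilon_k^2W_{n_k}=+\infty.\tag{2.1}$$

*Proof.* (1) Use $W_N^2\ge\sum_{n\le N}w_nW_n$ and $\sum_{N\ge n}N^{-2}\ge1/n$.

(2) Take $\lambda_n=\sup_{N>n}W_N/N$. Since $\sum_{M\ge N}M^{-3}\ge1/(2N^2)$, we have $\lambda_n^2\le2\sum_{M>n}W_M^2/M^3$. Hence $\sum_n\lambda_n^2\le2S(w)$. The other properties are immediate.

(3) Set $\alpha_k=20^{-k}W_{n_k}$. We have $\sum_{n_{k-1}<N\le n_k}(W_N/N)^2\le400\,\alpha_k^2$, so $(\alpha_k)$ is not square-summable. By the uniform boundedness principle, there is $(s_k)_{k\ge1}$ with $s_k\ge20^{-k}$, $\sum_ks_k^2\le1$ and $\sum_ks_k\alpha_k=+\infty$. Define $\varepsilon_k>0$ by
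$$\varepsilon_k^2=\rho^2\sum_{j\ge k}9^{j-k}\,20^{-j}s_j .$$
The first, second and fifth properties follow at once. Next, $\varepsilon_k^2/\delta_k=\rho\sum_{i\ge0}(9/20)^is_{k+i}$, which gives the fourth by the triangle inequality. Finally, $\sum_k\varepsilon_k^2\le2\rho\sum_k\delta_k\le1/18$. ∎

## 3 Algorithm and almost sure lower bound

We recall the algorithm of [17], with a constant parameter $\tau$ and explicit batch sizes.

**Algorithm 3.1.** Let $U$ be a self-adjoint, strongly positive operator on $\mathcal G$, and let $\tau>0$ be such that $R=(\tau U)^{-1}-LP_VL^*$ is positive semidefinite. Let $(\gamma_n)_{n\ge0}$ be nonincreasing in $]0,\beta/2]$, let $(m_n)_{n\ge0}$ be positive integers, and let $(x_0,v_0)\in V\times\mathcal G$. For $n\ge0$, let $r_n$ be the mean of $m_n$ oracle answers at $x_n$, and set
$$\begin{aligned}
p_n&=P_V\big(x_n-\gamma_n(L^*v_n+r_n)\big),\\
v_{n+1}&=J_{(\tau/\gamma_n)UA^{-1}}\big(v_n+(\tau/\gamma_n)ULp_n\big),\\
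x_{n+1}&=P_V\big(x_n-\gamma_n(L^*v_{n+1}+r_n)\big).
\end{aligned}$$

The next estimate is essentially contained in [17]. We prove it in the form needed here.

**Proposition 3.2.** Set $\mathcal E_n=\|x_n-\bar x\|^2+\gamma_n^2\langle R(v_n-\bar v),v_n-\bar v\rangle$. Then
$$\beta\sum_n\gamma_n\mathsf E\|Bx_n-\bar b\|^2\le\mathcal E_0+2\sigma^2\sum_n\gamma_n^2/m_n .$$

*Proof.* The iterates are square integrable by induction. Since $p_n=x_{n+1}+\gamma_nP_VL^*(v_{n+1}-v_n)$, the resolvent step gives
$$y_{n+1}:=Lx_{n+1}+\gamma_nR(v_n-v_{n+1})\in A^{-1}v_{n+1}.$$
Put $e_n=r_n-Bx_n$ and
$$T_n=\langle y_{n+1}-L\bar x,v_{n+1}-\bar v\rangle+\langle Bx_n-\bar b,x_{n+1}-\bar x\rangle .$$
By (1.2) and the correction step,
$$\langle x_n-x_{n+1},x_{n+1}-\bar x\rangle+\gamma_n^2\langle R(v_n-v_{n+1}),v_{n+1}-\bar v\rangle=\gamma_nT_n+\gamma_n\langle e_n,x_{n+1}-\bar x\rangle .$$
Twice the left side is at most $\mathcal E_n-\mathcal E_{n+1}-\|x_{n+1}-x_n\|^2$. Moreover $\mathsf E\langle e_n,x_n-\bar x\rangle=0$, and $-2\gamma_n\langle e_n,x_{n+1}-x_n\rangle\le2\gamma_n^2\|e_n\|^2+\frac12\|x_{n+1}-x_n\|^2$. Thus
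$$\mathsf E\big[\mathcal E_{n+1}+2\gamma_nT_n+\tfrac12\|x_{n+1}-x_n\|^2\big]\le\mathsf E\,\mathcal E_n+2\sigma^2\gamma_n^2/m_n.\tag{3.1}$$
Monotonicity and cocoercivity yield $T_n\ge\frac\beta2\|Bx_n-\bar b\|^2-\frac1{2\beta}\|x_{n+1}-x_n\|^2$. It remains to use $\gamma_n\le\beta/2$ and to sum. ∎

Our main result is the following.

**Theorem 3.3.** Let $\beta,\sigma,D>0$, and let $w$ be a nonnegative sequence.

1. Suppose that $S(w)<+\infty$. There are step-sizes $(\gamma_n)$ and random indices $\nu_N\in\{0,\dots,N-1\}$, chosen from $w$ and $\beta$ alone, such that Algorithm 3.1 with $m_n\equiv1$ satisfies
$$\mathsf E\sum_Nw_N\|Bx_{\nu_N}-\bar b\|^2<+\infty$$
for every instance of Problem 1.1 and every oracle.
2. Suppose that $S(w)=+\infty$, that $V$ and $V^\perp$ are infinite-dimensional, and that $A=0$. For every method, there are a convex function $h\colon\mathcal H\to\mathbb R$ with $\beta^{-1}$-Lipschitz gradient and an oracle for $B=\nabla h$ such that $\|r(z,\xi)\|\le\sigma$ for all $(z,\xi)$, Problem 1.1 has a solution of norm at most $D$, and
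$$\sum_Nw_N\,\ell(a_N)=+\infty\quad\text{a.s.}$$

*Proof of (1).* We may assume that $w\neq0$. Take $(\lambda_n)$ from Lemma 2.2(2), and set $\gamma_n=\beta\lambda_n/(2\lambda_0)$ and $\Lambda_n=\sum_{i<n}\lambda_i$. If $w_N=0$, set $\nu_N=0$. Otherwise draw a uniform point of $[W_{N-1},W_N[$, independently of the oracle, and let $\nu_N$ be the index $n$ for which $[\Lambda_n,\Lambda_{n+1}[$ contains this point.

Since $W_N\le\Lambda_N$, we have $\nu_N<N$. Since the intervals $[W_{N-1},W_N[$ are disjoint, $\sum_Nw_N\mathsf P(\nu_N=n)\le\lambda_n$. The claim follows from Proposition 3.2. ∎

*Proof of (2).* Take $(n_k,\delta_k,\varepsilon_k)$ from Lemma 2.2(3), with $\rho=\min\{1/4,D/(30\beta\sigma)\}$. In Steps 1–5 we work with a $1$-Lipschitz gradient and an oracle bounded by $2$. Step 6 rescales them.

**Step 1: the functions.** Choose positive integers $d_k$ so large that
$$4(n_k+1)\,16^{kn_k}e^{-d_k/32}\le2^{-k}.\tag{3.2}$$
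Identify each of $V$ and $V^\perp$ with $\bigoplus_{k\ge1}\mathbb R^{d_k}$. We write $z=(x^k,y^k)_{k\ge1}$, where the $x^k$ are the blocks in $V$ and the $y^k$ are those in $V^\perp$. The instance depends on a sequence $u=(u_k)$ of unit vectors $u_k\in\{\pm d_k^{-1/2}\}^{d_k}$.

Let $\Delta$ be the set of probability vectors $\mu$ on $\{1,2,\dots\}\cup\{\infty\}$. It is compact and metrizable for the convergence of the coordinates with finite index. Write $\mu_{<j}$, $\mu_{\le j}$ and $\mu_{>j}=1-\mu_{\le j}$ for the partial sums, and define
$$C(\mu)=\prod_{j\ge1}\Big[\mathbb B\big(-\mu_j\delta_ju_j,\ (\tfrac12\mu_j+2\mu_{<j})\delta_j\big)\times\mathbb B\big(\mu_{>j}\varepsilon_ju_j,\ \tfrac12\mu_{\le j}\varepsilon_j\big)\Big],\qquad c(\mu)=5\sum_{j\ge1}\mu_{\le j}\varepsilon_j^2 .$$
Every $q=(q_X^j,q_Y^j)_j\in C(\mu)$ satisfies
$$\|q_X^j\|\le2\delta_j,\qquad\|q_Y^j\|\le\varepsilon_j.\tag{3.3}$$
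The centers and radii are continuous and affine in $\mu$. Hence $Q=\{(\mu,q):\mu\in\Delta,\ q\in C(\mu)\}$ is convex and compact. Define the convex function
$$h(z)=\max_{(\mu,q)\in Q}\Big(\langle q,z\rangle-\tfrac12\|q\|^2+c(\mu)\Big).\tag{3.4}$$
By concavity, $(\mu,q)\in Q$ is a maximizer if and only if
$$(\forall(\mu',q')\in Q)\qquad\langle q',z-q\rangle+c(\mu')\le\langle q,z-q\rangle+c(\mu).\tag{3.5}$$
Adding these inequalities for maximizers at two points $z,z'$ gives $\|q-q'\|^2\le\langle q-q',z-z'\rangle$. So $q$ is unique and depends on $z$ in a $1$-Lipschitz way. Since $q\in\partial h(z)$, the function $h$ is differentiable and $\nabla h(z)=q$.

Put $\phi_k(x)=\frac12\|x\|-\langle u_k,x\rangle$ and $b=(0,\varepsilon_ju_j)_j\in V^\perp$. Set $F_\infty(z)=\langle b,z\rangle$ and, for finite $k$,
$$F_k(z)=5\sum_{j\ge k}\varepsilon_j^2+\delta_k\phi_k(x^k)+2\sum_{j>k}\delta_j\|x^j\|+\sum_{j<k}\varepsilon_j\langle u_j,y^j\rangle+\frac12\sum_{j\ge k}\varepsilon_j\|y^j\| .$$
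Then $F_k\to F_\infty$ pointwise. Adding the support functions of the balls, we find
$$c(\mu)+\max_{q\in C(\mu)}\langle q,z\rangle=\sum_{k\le\infty}\mu_kF_k(z).\tag{3.6}$$
Consequently, if $(\mu,q)$ is a maximizer in (3.4), then $\mu$ is carried by the indices $k$ that maximize $F_k(z-q)$.

**Step 2: a solution.** Let $\bar z=(30\,\varepsilon_j^2\delta_j^{-1}u_j,\,0)_j$. By (2.1), $\bar z\in V$, $\|\bar z\|\le60\rho$, and $\sum_{j>k}\varepsilon_j^2\le\varepsilon_k^2/8$. For finite $k$,
$$F_k(\bar z-b)-F_\infty(\bar z-b)=\frac{13}2\sum_{j\ge k}\varepsilon_j^2-15\varepsilon_k^2+60\sum_{j>k}\varepsilon_j^2\le\Big(\frac{117}{16}-15+\frac{15}2\Big)\varepsilon_k^2<0 .$$
In view of (3.6), condition (3.5) holds at $\bar z$ with $\mu_\infty=1$ and $q=b$. Thus $\nabla h(\bar z)=b\in V^\perp$, so $\bar z$ is a solution and $\bar b=b$.

**Step 3: blind points have a large loss.** Call $z$ *$k$-blind* if $\phi_k(x^k)\ge0$ and $\phi_k(y^k)\ge0$. Suppose that $z$ is $j$-blind for every $j\ge k$, and let $(\mu,q)$ be a maximizer in (3.4). We claim that
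$$\mu_{>k}=0\qquad\text{and}\qquad\ell(z)\ge\frac14\sum_{j\ge k}\varepsilon_j^2.\tag{3.7}$$
Since $\phi_{j+1}\le2\|\cdot\|$, every point $p=(p_X^j,p_Y^j)_j$ satisfies
$$F_j(p)-F_{j+1}(p)\ge5\varepsilon_j^2+\delta_j\phi_j(p_X^j)+\varepsilon_j\phi_j(p_Y^j).$$
Take $p=z-q$ and $j\ge k$. As $\phi_j$ is $\frac32$-Lipschitz, blindness and (3.3) bound the right side from below by $5\varepsilon_j^2-3\delta_j^2-\frac32\varepsilon_j^2>0$. Hence $(F_j(p))_{j\ge k}$ decreases strictly to $F_\infty(p)$, and $\mu_{>k}=0$.

For $j\ge k$, it follows that $\|q_Y^j\|\le\varepsilon_j/2$, so $\|q_Y^j-\varepsilon_ju_j\|^2\ge\varepsilon_j^2/4$. Blindness also gives
$$\|y^j-\varepsilon_ju_j\|^2\ge\|y^j\|^2-\varepsilon_j\|y^j\|+\varepsilon_j^2\ge\tfrac34\varepsilon_j^2.$$
Summing over $j\ge k$ bounds both $\|\nabla h(z)-b\|^2$ and $\|z-b\|^2$ from below. This proves (3.7).

**Step 4: the oracle.** For fixed $\mu$, the maximum over $q$ in (3.4) is attained at the projection of $z$ onto $C(\mu)$, and its value is continuous in $(u,z,\mu)$. By Lemma 2.1(4), we can fix an optimal $\mu$ that is Borel in $(u,z)$.

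The projection of $x$ onto $\mathbb B(m,s)$ is $tx+(1-t)m$, where $t=\min\{1,s/\|x-m\|\}$, and $t=1$ if $x=m$. Applying this to each block, we write $q=\nabla h(z)$ as
$$q_X^j=3\delta_j\theta_{j,1}\hat x^j-\delta_j\theta_{j,2}u_j,\qquad q_Y^j=2\varepsilon_j\theta_{j,3}\hat y^j+\varepsilon_j\theta_{j,4}u_j .$$
In each formula the first term is $tx$ and the second is $(1-t)m$. The coefficients are Borel in $(u,z)$, belong to $[0,1]$ by (3.3), and satisfy $\theta_{j,2}\le\mu_j$ and $\theta_{j,4}\le\mu_{>j}$.

The oracle rounds these coefficients at random. Let $\xi=(\omega,(\zeta_j)_j)$ have independent components, where $\omega$ is uniform on $[0,1[$ and $\zeta_j\in\{\pm1\}^{d_j}$ has independent coordinates of mean $\delta_j$. Let $\tilde u_j$ be the coordinatewise product of $\zeta_j$ and $u_j$. It is a unit vector with mean $\delta_ju_j$. Define
$$\chi_{j,i}=\mathbf 1\{\omega<\theta_{j,i}\}\quad(i=1,3,4),\qquad \chi_{j,2}=\mathbf 1\Big\{\sum_{l<j}\theta_{l,2}\le\omega<\sum_{l\le j}\theta_{l,2}\Big\},$$
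$$r(z,\xi)=\Big(3\delta_j\chi_{j,1}\hat x^j-\chi_{j,2}\tilde u_j,\ \ 2\varepsilon_j\chi_{j,3}\hat y^j+\varepsilon_j\chi_{j,4}u_j\Big)_{j\ge1}.$$
Since $\sum_j\theta_{j,2}\le1$, we have $\mathsf E\chi_{j,i}=\theta_{j,i}$ for all $i$ and $j$, so $\mathsf E\,r(z,\xi)=\nabla h(z)$. At most one $\chi_{j,2}$ is nonzero. Hence $\|r(z,\xi)\|\le1+(18\sum_j\varepsilon_j^2)^{1/2}\le2$.

Suppose that $z$ is $j$-blind for all $j\ge k$. By (3.7), $\theta_{k,4}=0$. For $j>k$, the two balls are $\mathbb B(0,2\delta_j)$ and $\mathbb B(0,\varepsilon_j/2)$, so $\theta_{j,2}=\theta_{j,4}=0$, while $\theta_{j,1}$ and $\theta_{j,3}$ depend only on $z$. Therefore there is a Borel map $\Psi_k$, which does not depend on $u$, such that at all these points
$$r(z,\xi)=\Psi_k\big(z,\ \omega,\ (\tilde u_j)_{j\ge1},\ (u_j)_{j<k},\ (\chi_{j,i})_{j\le k,\,i\le4}\big).\tag{3.8}$$
We call the last argument the *label*. It takes at most $16^k$ values.

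**Step 5: every method stays blind.** Now draw the $u_k$ uniformly, independently of each other, of the seed and of $(\xi_N)$. Run the method, and set $a_0=0$. Let $E_k$ be the event that, for some $N\in\{0,\dots,n_k\}$, the queries $z_1,\dots,z_N$ are $j$-blind for all $j\ge k$, but $z_{N+1}$ or $a_N$ is not $k$-blind. We show that $\mathsf P(E_k)\le2^{-k}$.

Let $Z$ consist of the seed, of $(u_j)_{j\ne k}$, and of the variables $\omega_n$ and $(\tilde u_{n,j})_j$ of the oracle calls $n\le n_k$. For each fixed string of $n_k$ labels, simulate the method by answering its queries with $\Psi_k$ and these labels. The simulated queries and outputs are functions of $Z$ alone.

On $E_k$, identity (3.8) shows that the simulation with the true labels reproduces the offending point. Therefore $E_k$ is contained in a union of at most $4(n_k+1)16^{kn_k}$ events of the form
$$\{\langle u_k,f(Z)\rangle>1/2\},\qquad\|f\|\le1.\tag{3.9}$$
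Here $f$ is one of the two normalized $k$th blocks of a simulated query or output.

Let $\mathsf P_0$ be the law of $(u_k,Z)$ obtained by making the vectors $\tilde u_{n,k}$ uniform and independent of all other variables. The true law of $(u_k,Z)$ has the density
$$\Pi=\prod_{n\le n_k}\prod_{i\le d_k}\big(1+\delta_kd_k\,u_k(i)\,\tilde u_{n,k}(i)\big)$$
with respect to $\mathsf P_0$. Since $n_k\delta_k^2=\rho^2\le1/16$,
$$\mathsf E_0\Pi^2=(1+\delta_k^2)^{n_kd_k}\le e^{d_k/16}.$$
Under $\mathsf P_0$, the vector $u_k$ is independent of $Z$, so (3.9) has probability at most $e^{-d_k/8}$ by Lemma 2.1(1). By the Cauchy–Schwarz inequality, its true probability is at most $e^{-d_k/32}$. Now (3.2) gives $\mathsf P(E_k)\le2^{-k}$.

By the Borel–Cantelli lemma, there is a.s. an index $k_0$ such that no $E_k$ with $k\ge k_0$ occurs. Then
$$z_N\text{ and }a_N\text{ are }k\text{-blind whenever }k\ge k_0\text{ and }n_k\ge N.\tag{3.10}$$
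For the queries, this follows by induction on $N$. Indeed, if $k\ge k_0$ and $n_k\ge N$, the induction hypothesis says that $z_1,\dots,z_{N-1}$ are $j$-blind for all $j\ge k$. Since $E_k$ does not occur, $z_N$ is $k$-blind. The assertion on $a_N$ then follows from the definition of $E_k$.

**Step 6: conclusion.** By (3.7), (3.10) and (2.1), almost surely
$$\sum_Nw_N\ell(a_N)\ge\frac14\sum_Nw_N\sum_{k\ge k_0,\ n_k\ge N}\varepsilon_k^2=\frac14\sum_{k\ge k_0}\varepsilon_k^2W_{n_k}=+\infty .$$
By Fubini's theorem, the series diverges a.s. for almost every fixed $u$.

Finally, let $s=\sigma/2$. Replace $h$ by $\beta s^2h(\cdot/(\beta s))$ and $r$ by $s\,r(\cdot/(\beta s),\xi)$. The gradient is now $\beta^{-1}$-Lipschitz, the oracle is bounded by $\sigma$, and the solution $\beta s\bar z$ has norm at most $30\rho\beta\sigma\le D$. Blindness is invariant under multiplication by positive scalars. Hence (3.10) remains true, and the bounds of Step 3 on both terms of $\ell$ are multiplied by $s^2$. ∎

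We deduce that any sample budget which permits (1.1) for some method already permits it for Algorithm 3.1.

**Corollary 3.4.** Let $\sigma>0$, let $(m_n)_{n\ge0}$ be positive integers, and set $M_n=m_0+\dots+m_n$. The following are equivalent.

1. Some method satisfies $\sum_n\ell(a_{M_n})<+\infty$ with positive probability, for every instance of Problem 1.1 and every oracle.
2. $\sum_n(n+1)/M_n<+\infty$.
3. There are positive integers $m_n'$ such that $m_0'+\dots+m_n'\le M_n$ for all $n$, and $\sum_n1/m_n'<+\infty$.

If they hold, Algorithm 3.1 with a constant step-size and batch sizes $m_n'$ satisfies (1.1). If $(m_n)$ is nondecreasing, they are equivalent to $\sum_n1/m_n<+\infty$.

*Proof.* (1)⇒(2). Apply Theorem 3.3(2) and Lemma 2.2(1) to the indicator $w$ of $\{M_n:n\ge0\}$.

(2)⇒(3). Take $m_n'=\min_{i\ge n}\lfloor M_i/(i+1)\rfloor\ge1$. The budget constraint holds, and
$$\frac1{m_n'}\le2\sup_{i\ge n}\frac{i+1}{M_i}\le4\sum_{l\ge\lfloor n/2\rfloor}\frac1{M_l}.$$
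Hence $\sum_n1/m_n'\le8\sum_l(l+1)/M_l$.

(3)⇒(1). Proposition 3.2 gives (1.1), and $x_{n+1}$ is available at time $M_n$.

Finally, if $(m_n)$ is nondecreasing, then $1/m_n\le(n+1)/M_n$. So (2) implies $\sum_n1/m_n<+\infty$, which in turn implies (3). ∎

**Remark 3.5.**

- No method guarantees (1.1) in Hilbert space with $m_n\sim n\log n$, whereas Algorithm 3.1 does so with $m_n\sim n\log^{p}n$ for every $p>1$. This concerns (1.1) only; we make no claim of necessity for weak convergence of the iterates.
- The construction borrows several devices. Smoothed maxima are used in [10], hidden random directions in [19], and biased signs in [1]. Concentrating the noise on the direction being discovered is an idea of [4]. Priors with infinitely many independent components give fixed-instance lower bounds in nonparametric statistics [3]. The additional point here is that all scales share one noise budget, because $\sum_j\theta_{j,2}\le1$, while their contributions to $\|\bar z\|^2$ add up. This is why the criterion is a sum of squares.
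- If $W_N=\sqrt N/\psi(N)$, our criterion reads $\sum_j\psi(2^j)^{-2}<+\infty$. The same series appears in [14], where it governs time-uniform bounds $\psi(N)/\sqrt N$ for stochastic gradient descent. Theorem 3.3 concerns sums of errors and covers all methods.
- As in [17], the oracle returns only estimates of $B$. The lower bound is not claimed for oracles that return function values or evaluate one sample at several points.

## 4 Saddle point problems

We now turn to the assumption $\sum_n\gamma_n^2/m_n<+\infty$.

**Problem 4.1.** In Problem 1.1, let $B=\nabla h$, where $h$ is convex with $\beta^{-1}$-Lipschitz gradient, and let $A=\partial g$, where $g$ is proper, lower semicontinuous and convex. For a pair $(\bar x,\bar v)$ satisfying (1.2), set
$$K(x,v)=h(x)+\iota_V(x)+\langle Lx,v\rangle-g^*(v),\qquad G(x,v)=K(x,\bar v)-K(\bar x,v).$$

For $x\in V$, (1.2) gives
$$G(x,v)=\big[h(x)-h(\bar x)-\langle\bar b,x-\bar x\rangle\big]+\big[g^*(v)-g^*(\bar v)-\langle L\bar x,v-\bar v\rangle\big].\tag{4.1}$$
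The first bracket is at least $\frac\beta2\|\nabla h(x)-\bar b\|^2$, and the second is nonnegative. For $x\notin V$ we have $G(x,v)=+\infty$. Hence
$$(\forall(x,v)\in\mathcal H\times\mathcal G)\qquad G(x,v)\ge\tfrac\beta2\,\ell(x).\tag{4.2}$$

**Theorem 4.2.** Let $(\gamma_n)$ be nonincreasing in $]0,\beta/2]$, let $(m_n)$ be a nondecreasing sequence of positive integers, and set $M_n=m_0+\dots+m_n$.

1. If $\sum_n\gamma_n^2/m_n<+\infty$, Algorithm 3.1 satisfies $\mathsf E\sum_n\gamma_nG(x_{n+1},v_{n+1})<+\infty$ for every instance of Problem 4.1 and every oracle.
2. Suppose that $\sum_n\gamma_n^2/m_n=+\infty$, that $V$ and $V^\perp$ are infinite-dimensional, and that $g=0$. For every method with outputs $(a_N,a_N')\in\mathcal H\times\mathcal G$, there are a function $h$ and an oracle as in Theorem 3.3(2) such that $\sum_n\gamma_nG(a_{M_n},a_{M_n}')=+\infty$ a.s.

*Proof.* (1) In the notation of Proposition 3.2, $y_{n+1}\in\partial g^*(v_{n+1})$. Convexity and the descent lemma give
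$$\langle\nabla h(x_n),x_{n+1}-\bar x\rangle\ge h(x_{n+1})-h(\bar x)-\tfrac1{2\beta}\|x_{n+1}-x_n\|^2.$$
By (4.1), $T_n\ge G(x_{n+1},v_{n+1})-\frac1{2\beta}\|x_{n+1}-x_n\|^2$. Insert this into (3.1) and sum.

(2) Set $w_{M_n}=\gamma_n$, and $w_N=0$ for the other indices. The monotonicity assumptions give $W_{M_n}/M_n\ge\gamma_n/m_n$. So $S(w)=+\infty$ by Lemma 2.2(1), and we conclude with Theorem 3.3(2) and (4.2). ∎

Theorem 4.2 concerns the sum of the gaps, not the gap at an averaged point. It has the following consequence for unconstrained minimization.

**Corollary 4.3.** Let $(\gamma_n)_{n\ge0}$ be positive and nonincreasing, with $\sum_n\gamma_n^2=+\infty$. For every stochastic first-order method, in the sense of Section 2, on an infinite-dimensional separable Hilbert space, there are a convex function $f$, with Lipschitz gradient and a minimizer, and a bounded oracle for $\nabla f$, such that
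$$\sum_n\gamma_n\big(f(a_{n+1})-\min f\big)=+\infty\quad\text{a.s.}$$

*Proof.* Identify the space with $V$, and apply Theorem 4.2(2) with $m_n\equiv1$ and $\beta=2\gamma_0$. Take $f=h|_V$ and pass the answers $P_Vr$ to the method. For $x\in V$, we have $G(x,0)=f(x)-\min f$. ∎

## 5 The finite-dimensional case

In finite dimension, a different method goes beyond the criterion of Theorem 3.3. We count only oracle calls, and the method below is not meant to be practical.

Let $\mathcal H=\mathbb R^d$, and suppose that a bound $\|\bar x\|\le D$ is known for some solution. After rescaling the variable, we may take $D=1$. Fix a maximally monotone extension $\widetilde A$ of the known operator $L^*AL+N_V$, where $N_V$ is the normal cone operator of $V$. Write $\mathcal J_t=J_{t(B+\widetilde A)}$. Since $0\in B\bar x+\widetilde A\bar x$, for all $z$ and $t>0$,
$$t\beta\|B\mathcal J_tz-\bar b\|^2\le\langle z-\mathcal J_tz,\mathcal J_tz-\bar x\rangle,\qquad\max\{\|z-\mathcal J_tz\|,\|\mathcal J_tz-\bar x\|\}\le\|z-\bar x\|.\tag{5.1}$$

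A *run* with parameters $(z,t,\gamma,m)$, where $0<\gamma\le\beta$, starts at $x_0=z$ and makes $m$ steps
$$x_{n+1}=J_{\gamma(\widetilde A+(\cdot-z)/t)}(x_n-\gamma r_n),$$
where $r_n$ is one oracle answer at $x_n$. It returns $(x_\nu,x_{\nu+1})$, with $\nu$ drawn uniformly from $\{0,\dots,m-1\}$.

**Lemma 5.1.** A run satisfies
$$\frac2t\,\mathsf E\|x_{\nu+1}-\mathcal J_tz\|^2+\beta\,\mathsf E\|Bx_\nu-B\mathcal J_tz\|^2\le\frac{\|z-\mathcal J_tz\|^2}{\gamma m}+\gamma\sigma^2 .$$

*Proof.* The point $z'=\mathcal J_tz$ is fixed by the noiseless step, and the resolvent used in the run is $(1+\gamma/t)^{-1}$-Lipschitz. Cocoercivity therefore gives
$$(1+2\gamma/t)\,\mathsf E\|x_{n+1}-z'\|^2\le\mathsf E\|x_n-z'\|^2-\gamma\beta\,\mathsf E\|Bx_n-Bz'\|^2+\gamma^2\sigma^2 .$$
Sum over $n$ and divide by $\gamma m$. ∎

Our method keeps one center-of-gravity scheme (see [16]) for each precision $\rho_j=4^{-j}$, and chooses among them by Lepski's rule [13]. Set
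$$\Theta=\frac9\beta+\beta\sigma^2,\qquad\kappa=\frac1{7200\,\Theta},\qquad c_1=\Big(\frac8\beta\Big(\Theta+\frac6\kappa\Big)\Big)^{1/2},$$
$$\eta_{j,k}=3(c_1+1)\,2^{-(k+j)/2},\qquad l_k=\lceil24\log(k+1)\rceil .$$

**Algorithm 5.2.** Each level $j\ge0$ holds a convex body $\Omega_j$, initially $\mathbb B(0,2)$. At stage $k=1,2,\dots$, perform the following for every $j\le k/4$, with $z$ the current centroid of $\Omega_j$ and $m=4^{k-j}$.

1. *Candidate.* Make $l_k$ runs with parameters $(z,\kappa2^k,\beta2^{-k-j},m)$. Measure $B$ at each returned point $x_\nu$ by averaging $m$ fresh answers. Apply the majority rule to the measurements. Let $b_{j,k}$ be the selected measurement and $x_{j,k}$ the corresponding point.
2. *Test* (only if $j\ge1$). Make $l_k$ runs with parameters $(z,\kappa2^{k-10j},\beta2^{j-k},m)$, and select $y$ among the points $x_{\nu+1}$ by the majority rule. If $\|z-y\|>\rho_j$, make a *cut*: intersect $\Omega_j$ with $\{x:\langle z-y,x-z\rangle\le0\}$. If more than $7jd$ cuts have been made since $\Omega_j$ was last initialized, reset it to $\mathbb B(0,2)$.

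The stage returns $x^{(k)}=x_{j,k}$, where $j\le k/4$ is the largest index such that $\|b_{j,k}-b_{i,k}\|\le2\eta_{i,k}$ for all $i\le j$.

**Theorem 5.3.** Suppose that $\mathcal H$ is finite-dimensional and that a bound on the norm of a solution is known. Let $a_N$ be the point returned by the last stage completed within $N$ oracle calls, or $0$ if there is none. For every instance of Problem 1.1, every oracle, and every nonnegative $w$ with $W_N=O(\sqrt{N/\log\log N})$,
$$\sum_Nw_N\|Ba_N-\bar b\|^2<+\infty\quad\text{a.s.}$$
In particular, $\sum_n\|Ba_{m_0+\dots+m_n}-\bar b\|^2<+\infty$ a.s. when $m_n\sim n\log\log n$, although $\sum_n1/m_n=+\infty$.

*Proof.* All centroids satisfy $\|z-\bar x\|\le3$. Call level $j$ *ready* at stage $k$ if its centroid at the start of that stage satisfies $\|z-\mathcal J_{\kappa2^k}z\|\le2\rho_j$. Level $0$ is always ready, by (5.1). The estimates on runs below are conditional on the past.

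**Accuracy.** Say that a test *fails* if $\|y-\mathcal J_tz\|>\rho_j^2/20$, where $t=\kappa2^{k-10j}$. For a run of the test, Lemma 5.1 gives
$$\mathsf E\|x_{\nu+1}-\mathcal J_tz\|^2\le\tfrac12\kappa\Theta\,2^{-9j}\le\tfrac14(\rho_j^2/60)^2 .$$
By Markov's inequality and Lemma 2.1(1)–(2), the test fails with probability at most $(k+1)^{-3}$.

For a candidate run at a ready level, Lemma 5.1 and (5.1) give
$$\mathsf E\|Bx_\nu-\bar b\|^2\le\frac2\beta\Big(\Theta+\frac6\kappa\Big)2^{-k-j}=\frac{c_1^2}4\,2^{-k-j}.$$
Except with probability $(k+1)^{-3}$, more than half of these runs thus satisfy $\|Bx_\nu-\bar b\|\le c_12^{-(k+j)/2}$. At any level, a measurement has error greater than $2^{-(k+j)/2}$ with probability at most $\sigma^22^{3j-k}\le\sigma^22^{-k/4}$.

These probabilities are summable over all stages, levels and measurements. Hence, almost surely, only finitely many tests fail and, for all large $k$ and all $j\le k/4$,
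$$\|b_{j,k}-Bx_{j,k}\|\le\eta_{j,k},\qquad\text{and}\qquad\|b_{j,k}-\bar b\|\le\eta_{j,k}\ \text{ if level $j$ is ready}.\tag{5.2}$$
We work on this event from now on.

**Number of cuts.** Consider a cut made after a test that did not fail, and put $s=\|z-y\|>\rho_j$. By (5.1),
$$\langle z-y,\bar x-z\rangle\le-\|z-\mathcal J_tz\|^2+\tfrac3{20}\rho_j^2\le-\big(\tfrac{19}{20}\big)^2s^2+\tfrac3{20}s^2\le-\tfrac12s^2 .$$
So the retained half-space contains $\mathbb B(\bar x,\rho_j/2)$.

Suppose that $n$ cuts are made after an initialization, with no failure. Lemma 2.1(3) yields $(1-1/e)^n\ge(\rho_j/4)^d$, whence $n\le7jd$. A level whose tests never fail therefore makes at most $7jd$ cuts. Any other level is reset at most once after its last failure, and so makes finitely many cuts.

**Number of stages that are not ready.** Let $j\ge1$ and $k\ge4j$. Suppose that level $j$ has neither a cut nor a failure during the stages $k,\dots,k+10j$. Its centroid $z$ does not change during these stages, and the test at stage $k+10j$ uses $t=\kappa2^k$. Thus $\|z-\mathcal J_{\kappa2^k}z\|\le\rho_j+\rho_j^2/20$, and the level was ready at stage $k$.

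Let $I_j$ be the number of stages $k\ge4j$ at which level $j$ is not ready. It follows that every $I_j$ is finite, and that $I_j\le7jd(10j+1)$ for all but finitely many $j$.

**Summation.** Let $j(k)$ be the largest $j\le k/4$ such that levels $0,\dots,j$ are all ready at stage $k$. For large $k$, (5.2) shows that $j(k)$ satisfies the selection condition of Algorithm 5.2. The selected index is therefore at least $j(k)$, and $\|Bx^{(k)}-\bar b\|\le4\eta_{j(k),k}$. Moreover,
$$\sum_k2^{-j(k)}\le\sum_k2^{-\lfloor k/4\rfloor}+\sum_{j\ge1}2^{1-j}I_j<+\infty .$$
Consequently,
$$\sum_k2^k\|Bx^{(k)}-\bar b\|^2<+\infty.\tag{5.3}$$

The number $N_k$ of oracle calls in the first $k$ stages satisfies $4^k\le N_k=O(4^k\log(k+1))$. By the assumption on $w$, $W_{N_{k+1}}=O(2^k)$. Since $a_N=x^{(k)}$ for $N_k\le N<N_{k+1}$, the first assertion follows from (5.3). For the second, take for $w$ the indicator of the partial sums of $(m_n)$. ∎

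**Remark 5.4.** We do not determine the exact criterion in finite dimension, and we do not know whether the double logarithm in Theorem 5.3 can be removed. A related contrast between finite and infinite dimension, for the decay of function values along deterministic gradient flows, is studied in [18].
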